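# Competitive Markovian Experimental Design under Changing Candidate Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much a learner tracking a drifting linear model loses by not knowing which experiments will be available later. Performance is the cumulative D-optimality objective of the Kalman filter, compared with that of a clairvoyant learner. For mean-reverting drift with coefficient $\rho$, let $\tau=1/(1-\rho^2)$ and $L=\tau/\log(1+\tau)$. We show that the myopic D-optimal policy has competitive ratio $(1+o(1))L$ as $\tau\to\infty$. In contrast, the best online policy has ratio $\Theta(L^{1/3})$ with fractional designs and $\Theta(L^{1/2})$ with integral designs. The fractional rate is attained by solving one convex problem per stage, and the lower bounds hold for all randomized policies. Finally, we show that the optimal fractional ratio over all stable linear drift dynamics is $\Theta(\sqrt\tau)$. Our guarantees do not depend on the dimension, the horizon, the budget, or the signal-to-noise ratio.

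## 1 Introduction

A model that is retrained on a data stream can only use the samples that the stream currently offers. Yıldız et al. [1] formalize this as *Markovian experimental design*. A linear model drifts around a fixed mean, and at each stage the learner spends a labeling budget on a set of candidate experiments. For candidate sets that change over time, they propose the myopic D-optimal policy. For a fixed set, they compute the best stationary design. They leave open whether a tractable non-myopic policy exists.

Such a policy must act without seeing future candidate sets, and drift makes this costly. An experiment may have little value alone, but great value together with one that is offered a stage later. The learner cannot prepare for all such pairings in advance, because drift quickly erases precise knowledge. We therefore ask: *how much information is necessarily lost by not knowing future candidates, and which policy loses the least?*

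The answer is governed by the memory $\tau=1/(1-\rho^2)$ of the drift, through $L=\tau/\log(1+\tau)$. Our contributions are as follows:

- We show that the myopic policy has competitive ratio $(1+o(1))L$. This loss occurs even for a fixed candidate set, so the two policies of [1] can differ by an unbounded factor.
- We give a policy with ratio at most $2+\frac52L^{1/3}$, which solves one convex problem per stage. Its integral version has ratio at most $5L^{1/2}$.
- We prove that both rates are optimal up to absolute constants, including their logarithmic factors.
- For arbitrary stable linear drift, we give a fractional policy with ratio at most $2\sqrt\tau$, and prove that this order is optimal too.

The main technical obstacle is that experiments at different stages can be complements, so the usual diminishing-returns analysis of greedy selection does not apply. We replace it with a comparison inequality between two Kalman filters. We bound the clairvoyant information matrix by a multiple of the learner's matrix plus a residual. The multiple absorbs precision that drift is about to destroy. The residual is controlled by a log-determinant potential that later experiments cannot increase.

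## 2 Related Work

Bayesian experimental design is classic [2]. For a static model, Mussmann [3] shows that the approximation ratio of myopic selection for the risk is linear in the largest initial leverage score. Liang and Mu [4] show that complementary Gaussian sources can trap myopic learners. Our lower bounds use the same kind of complementarity, in which one experiment removes a confounder from another, but they apply to every online policy. Si Salem [5] studies a different online question, namely regret in deciding which samples to retain.

A second thread is sensor scheduling for Kalman filters. The log-determinant is submodular within one stage [6], but standard filtering objectives generally lose this property across stages [7]. Approximate supermodularity gives guarantees for a fixed sensor set, with constants that degrade with the signal-to-noise ratio [8]. Convex relaxations apply when all future sensors are known [9].

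Tzoumas et al. [10], building on greedy submodular maximization [11], obtain a factor of two for the information about the *entire trajectory* given all labels. In our notation, that objective is $\sum_k\ell(J_k/\tau)$, which lies between $1/\tau$ times ours and ours. This yields a ratio of $O(\tau)$ for tracking the current model. It is the best earlier guarantee we know of that is free of the dimension and the signal-to-noise ratio.

The work closest to ours in method is that of Eghbali and Fazel [12] and Eghbali, Saunderson, and Fazel [13], on competitive online design for a static model. We borrow their idea of acting greedily on a surrogate objective, as well as their use of first-order optimality. Their analysis requires information to accumulate additively. Here it passes through a non-linear Riccati map at every stage, and we show that this rules out a constant ratio.

## 3 Competitive Markovian Experimental Design

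### 3.1 Problem Setting

**Concept Drift.** As in [1], the model evolves as $\beta_{k+1}=\rho\beta_k+(1-\rho)\beta_*+w_k\in\mathbb R^d$, with $\rho\in(0,1)$ and i.i.d. isotropic Gaussian $w_k$. Experiment $x$ at stage $k$ returns $x^\top\beta_k$ plus independent Gaussian noise of fixed variance. We assume that the dynamics, including $\beta_*$, are known and that $\beta_1$ has the stationary law. After centering and rescaling, the label noise has variance one and

$$\beta_{k+1}=\rho\beta_k+w_k,\qquad \beta_1\sim\mathcal N(0,I),\qquad w_k\sim\mathcal N(0,I/\tau),\qquad \tau=\frac1{1-\rho^2}.$$

We write $L(x)=x/\log(1+x)$ and $L=L(\tau)$.

**Design Selection.** At stage $k$, the learner sees a candidate set $\mathcal X_k=\{x_1,\dots,x_{p_k}\}$ and a budget $n_k$. It picks weights $\nu_i\ge0$ with $\sum_i\nu_i\le n_k$, which define the design $B_k=\sum_i\nu_ix_ix_i^\top$. A weight $\nu_i$ is equivalent to one label with noise variance $1/\nu_i$. *Fractional* designs allow real weights, and *integral* designs require integers. We denote the set of feasible designs by $\mathcal B_k$.

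Let $\Sigma_{k|k}$ be the posterior covariance, and let $J_k=\Sigma_{k|k}^{-1}-I$ be the precision due to data. The Kalman recursion becomes

$$J_k=f(J_{k-1})+B_k,\qquad J_0=0,\qquad f(J)=\rho^2J(I+J/\tau)^{-1}.\tag{1}$$

**Objective.** The D-optimality objective at stage $k$ is $\ell(J_k)$, where $\ell(J)=\log\det(I+J)$. For given designs, this is twice the mutual information between $\beta_k$ and the labels collected so far. An *instance* specifies a dimension and the candidates and budgets of finitely many stages $1,\dots,T$. Afterwards $B_k=0$. The learner's reward is

$$R=\sum_{k\ge1}\ell(J_k).$$

The stages after $T$ contribute at most $d\tau^2$, so our upper bounds also apply to long-run averages.

**Competitive Ratio.** Let $\mathrm{OPT}$ be the largest reward of a feasible design sequence. An *online* policy chooses $B_k$ without seeing later candidate sets. It may randomize and use past labels. Its *competitive ratio* is the least $C$ such that $\mathrm{OPT}\le C\,\mathbb E[R]$ on every instance.

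### 3.2 Comparing Two Filters

Our upper bounds for these dynamics use the surrogate

$$U(J)=\ell(J)+\tau\,\ell(f(J))=(\tau+1)\,\ell(J)-\tau\,\ell(J/\tau).\tag{2}$$

It counts present information once, and counts $\tau$ times the information that survives one step of drift. It is concave and non-decreasing in the Loewner order. The following lemma bounds the reward of any design sequence by one-stage increments of $U$.

**Lemma 1.** *Let $G_1,G_2,\ldots\succeq0$ satisfy $G_{k+1}\succeq f(G_k)$. Let $J_k^*$ follow Eq. (1) under arbitrary designs $B_k^*\succeq0$. Then*

$$\sum_k\ell(J_k^*)\le\sum_k\ell(G_k)+\sum_k\big[U(G_k+B_k^*)-U(G_k)\big].$$

The proof is in App. B. Each $B_k^*$ appears in only one term on the right, even though the designs may be strong complements.

### 3.3 Design Selection under Mean-Reverting Drift

#### 3.3.1 Myopic Selection

The myopic policy of [1] maximizes $\ell(f(J_{k-1})+B)$ over fractional $B\in\mathcal B_k$.

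**Theorem 1.** *The competitive ratio $C$ of the myopic policy satisfies*

$$\sup_{s>0}\frac{\tau s}{(s+\tau)\log(s+\tau)}\le C\le1+L.$$

*Hence $C=(1+o(1))L$ as $\tau\to\infty$. The lower bound is approached with a fixed set of orthogonal candidates, against a stationary design.*

We prove this in App. C. In the bad instances, the myopic policy keeps re-measuring one direction to a precision that it loses immediately. It ignores many weak experiments whose information would last.

#### 3.3.2 Optimal Online Selection

For a parameter $c\ge1$, define the *surrogate policy* by

$$B_k\in\arg\max_{B\in\mathcal B_k}\;U\big(c\,(f(J_{k-1})+B)\big).\tag{3}$$

This objective sharply discounts precision above $\tau/c$, which drift erases within about $c$ stages. For fractional designs, Prob. (3) is a convex problem over the same simplex as the myopic one. It does not use the horizon.

**Theorem 2.** *With fractional designs and $c=L^{1/3}$, the surrogate policy has competitive ratio at most $2+\frac52L^{1/3}$. With integral designs and $c=L^{1/2}$, it has ratio at most $5L^{1/2}$.*

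The proof is in App. D. For example, at $\rho=0.999$ the myopic ratio exceeds 52, while that of the fractional surrogate policy is below 13.

Our next result shows that neither rate can be improved.

**Theorem 3.** *Fix $\rho\in(0,1)$ and a budget $n_k\equiv n\ge1$. Every online policy has competitive ratio at least $L^{1/3}/224$ with fractional designs, and at least $L^{1/2}/224$ with integral designs. This holds even if the policy knows the horizon.*

The proof is in App. E. The instance has order $m$ *key* coordinates per unit of budget, which can be measured directly. Each new *target* coordinate is offered only once, confounded with two random keys. A clairvoyant learner measures those keys just in time and earns order $\tau$ per target. An online learner recovers a fraction $O(m^{-1/2})$ of this with fractional designs, and $O(1/m)$ with integral ones. The keys themselves are worth $O(m\log(1+\tau))$ per target. Balancing these terms gives the two exponents.

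Two features of this construction are necessary, as we show at the end of App. D. If $n_k\ge2p_k$ at every stage, rounding gives an integral policy with ratio $4+5L^{1/3}$. If all candidates lie along the axes of one orthonormal basis, ratio $2$ is achievable for every $\rho$.

### 3.4 General Linear Dynamics

Suppose now that $\beta_{k+1}=A\beta_k+w_k$, where $A$ is stable and $w_k$ has covariance $\Sigma_w\succ0$. The process starts from its stationary law, with covariance $\Sigma_\infty$. Define

$$\tau=\lambda_{\max}(\Sigma_w^{-1}\Sigma_\infty),$$

which agrees with the earlier definition when $A=\rho I$. We work in coordinates where $\Sigma_\infty=I$, so that $\Sigma_w=I-AA^\top$ and $\tau=1/(1-\|A\|^2)$. By the Woodbury identity, Eq. (1) becomes

$$J_k=f_W(J_{k-1})+B_k,\qquad f_W(J)=AJ(I+WJ)^{-1}A^\top,\qquad W=I-A^\top A.$$

Let $S\succ0$ solve the Lyapunov equation $S=A^\top SA+W^{1/2}$, and consider the fractional policy

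$$B_k\in\arg\max_{B\in\mathcal B_k}\;\log\det\big(S^{-1}+f_W(J_{k-1})+B\big).\tag{4}$$

This is the myopic problem with $S^{-1}$ in place of $I$.

**Theorem 4.** *Policy (4) has competitive ratio at most $2\sqrt\tau$. Conversely, for every $\tau>1$ there are dynamics with this value of $\tau$ under which every online fractional policy has ratio at least $\sqrt\tau/32$.*

The proof is in App. F. The cube-root rate of Thm. 2 thus relies on the structure of mean-reverting drift.

## 4 Conclusion

We determined, up to absolute constants, the cost of not knowing future candidates in Markovian experimental design. The myopic policy pays the cube of the necessary factor, and changing its one-stage objective removes the excess. Several questions remain open. One is how the ratio improves when the learner can preview a few candidate sets. Another is whether a constant ratio is possible for i.i.d. candidate sets, since our lower bound withholds keys after they are used. App. G discusses limitations.

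## A Preliminaries

We use the following standard facts, in which all matrices are positive semi-definite (see [14] for background).

**(F1)** The map $f(J)=(\tau-1)\big[I-(I+J/\tau)^{-1}\big]$ is Loewner non-decreasing. It satisfies $f(J)\preceq\rho^2J$ and $f(J)\preceq(\tau-1)I$. For $c\ge1$, we have $f(cJ)\preceq cf(J)$ and $\ell(cJ)\le c\,\ell(J)$. For scalars, $1+f(j)=(1+j)/(1+j/\tau)$.

**(F2)** For a smooth scalar function $h$, the map $X\mapsto\operatorname{tr}h(X)$ has gradient $h'(X)$. It is non-decreasing if $h$ is, and concave if $h$ is.

**(F3)** The increment $\ell(X+D)-\ell(X)=\int_0^1\operatorname{tr}[(I+X+tD)^{-1}D]\,dt$ is non-increasing in $X$.

**(F4)** The function $L(x)$ is increasing, with $1\le L(x)\le1+x$. Hence $\min\{j,x\}\le L(x)\log(1+j)$ for all $j\ge0$.

By Eq. (2), $U(J)=\operatorname{tr}u(J)$ with $u(x)=\log(1+x)+\tau\log(1+f(x))$. This function is increasing and concave, and

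$$u'(x)=\frac{\tau+1}{1+x}-\frac1{1+x/\tau}\le\frac{\tau}{1+x}.\tag{5}$$

Since $J_k$ decays geometrically after stage $T$, all series that we rearrange converge absolutely.

## B Proof of Lemma 1

Set $D_1=0$ and define

$$H_k=G_k+B_k^*+D_k,\qquad D_{k+1}=f(H_k)-f(G_k).$$

By induction and (F1), $D_k\succeq0$ and $J_k^*\preceq H_k$. Indeed, $J_1^*=B_1^*\preceq H_1$, and

$$J_{k+1}^*\preceq f(H_k)+B_{k+1}^*=f(G_k)+D_{k+1}+B_{k+1}^*\preceq H_{k+1}.$$

Define the potential by $\delta_1=0$ and

$$\delta_{k+1}=\ell(f(H_k))-\ell(f(G_k))=\ell(f(G_k)+D_{k+1})-\ell(f(G_k))\ge0.$$

By Eq. (5) and (F2), the function $\tau\ell-U$ is non-decreasing. Therefore

$$U(H_k)-U(G_k+B_k^*)\le\tau\big[\ell(G_k+B_k^*+D_k)-\ell(G_k+B_k^*)\big]\le\tau\delta_k.$$

The last step is trivial for $k=1$. For $k>1$ it follows from (F3), because $G_k+B_k^*\succeq f(G_{k-1})$. The definition of $U$ now gives

$$\ell(H_k)-\ell(G_k)+\tau\delta_{k+1}=U(H_k)-U(G_k)\le U(G_k+B_k^*)-U(G_k)+\tau\delta_k.$$

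Summing over $k$, the potential telescopes. The lemma follows from $\ell(J_k^*)\le\ell(H_k)$. □

## C Proof of Theorem 1

**Upper bound.** Let $B_k^*$ be optimal, and apply Lemma 1 with $G_k=J_k$. Concavity, Eq. (5), and first-order optimality of the myopic design give

$$U(J_k+B_k^*)-U(J_k)\le\tau\operatorname{tr}[(I+J_k)^{-1}B_k^*]\le\tau\operatorname{tr}[(I+J_k)^{-1}B_k].$$

Let $q_i$ and $q_i^-$ be the eigenvalues of $Q=I+J_k$ and $Q^-=I+f(J_{k-1})$, both in decreasing order. By Weyl's monotonicity theorem and (F1), $q_i^-\le\min\{q_i,\tau\}$.

The trace of a product of two symmetric matrices is at least the inner product of their oppositely ordered spectra [14]. Thus, with $\psi(q)=\int_1^q\min\{t,\tau\}\,t^{-2}dt$,

$$\operatorname{tr}[Q^{-1}(Q-Q^-)]\le\sum_i\Big(1-\frac{q_i^-}{q_i}\Big)=\sum_i\int_{q_i^-}^{q_i}\frac{q_i^-}{t^2}\,dt\le\operatorname{tr}\psi(Q)-\operatorname{tr}\psi(Q^-).$$

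Summing over stages and shifting the index of the negative terms, we get

$$\mathrm{OPT}\le R+\tau\sum_k\big[\operatorname{tr}\psi(I+J_k)-\operatorname{tr}\psi(I+f(J_k))\big].$$

Let $j$ be an eigenvalue of $J_k$, and put $q=1+j$. Since $\psi'(t)\le1/t$,

$$\psi(1+j)-\psi(1+f(j))\le\log(1+j/\tau)\le j/\tau.$$

If $q\ge\tau$, the same difference equals $1-\tau/q+\log(1+(\tau-1)/q)\le1$. In all cases it is at most $\min\{j,\tau\}/\tau$. By (F4), $\mathrm{OPT}\le(1+L)R$.

**Lower bound.** Fix $s>0$ and let $b=s/(s+\tau)$. With budget one, offer $\sqrt s\,e_0,\sqrt b\,e_1,\dots,\sqrt b\,e_m$ at each of $T$ stages, where the $e_i$ are orthonormal.

Suppose that only the first candidate has been used before stage $k$. At the design $B=se_0e_0^\top$, we have $J_k=je_0e_0^\top$ with $1+j\le s+\tau$. The partial derivative of the myopic objective is $s/(1+j)\ge b$ in the first weight, and $b$ in each of the others. So this design is optimal, and it is unique by strict concavity in $B$. By induction, the myopic policy earns at most $\log(s+\tau)$ per stage.

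Now consider the stationary design that is uniform on the other $m$ candidates. Each of its $m$ nonzero eigenvalues increases to the solution $j_m$ of $j=f(j)+b/m$, that is,

$$\frac{j_m(1+j_m)}{\tau+j_m}=\frac bm.$$

Its reward per stage tends to $m\log(1+j_m)$, which tends to $\tau b$ as $m\to\infty$. Letting $T\to\infty$ and then $m\to\infty$ proves the lower bound. Taking $s=\tau\log\tau$ gives $(1-o(1))L$. □

## D Proof of Theorem 2

We first bound the total surrogate gain of the policy by its reward. We then apply Lemma 1 with a different reference sequence for each class of designs.

**Lemma 2.** *For any design sequence and any $c\ge1$,*

$$\Gamma:=\sum_k\big[U(cJ_k)-U(cf(J_{k-1}))\big]\le\big(2c+L(\tau/c)\big)R.$$

*Proof.* Shifting the index gives $\Gamma=\sum_k[U(cJ_k)-U(cf(J_k))]$. It therefore suffices to treat one eigenvalue $j$ of $J_k$. Put $x=cj$ and $y=cf(j)$. Then

$$x-y=\frac{x(1+j)/\tau}{1+j/\tau},\qquad1+y=\frac{1+j/\tau+\rho^2x}{1+j/\tau}.$$

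Using $\log z\le z-1$, we obtain

$$\tau\log\frac{1+f(x)}{1+f(y)}\le\frac{\tau\rho^2(x-y)}{(1+x/\tau)(1+y)}=\frac{\rho^2x}{1+j/\tau+\rho^2x}\cdot\frac{1+j}{1+x/\tau}\le\frac x{1+x}+\frac j{1+x/\tau}.$$

The right-hand side is at most $\log(1+x)+\min\{j,\tau/c\}$. The remaining part of $u(x)-u(y)$ is $\log(1+x)-\log(1+y)\le\log(1+x)$. By (F1) and (F4),

$$u(x)-u(y)\le2\log(1+cj)+\min\{j,\tau/c\}\le\big(2c+L(\tau/c)\big)\log(1+j).\qquad\square$$

If $c=L^\alpha$ with $0<\alpha<1$, then $c\le(1+\tau)^\alpha$ by (F4). Hence $1+\tau/c\ge(1+\tau)/c\ge(1+\tau)^{1-\alpha}$, and

$$L(\tau/c)\le\frac{L^{1-\alpha}}{1-\alpha}.\tag{6}$$

Below, $B_k^*$ denotes an optimal design sequence.

**Fractional designs.** Take $G_k=cJ_k$. By (F1), $G_{k+1}\succeq cf(J_k)\succeq f(G_k)$. Moreover,

$$U(G_k+B_k^*)-U(G_k)\le\operatorname{tr}[u'(G_k)B_k^*]\le\operatorname{tr}[u'(G_k)B_k]\le\frac1c\big[U(G_k)-U(G_k-cB_k)\big].$$

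The outer inequalities use concavity, and the middle one is first-order optimality in Prob. (3). Since $G_k-cB_k=cf(J_{k-1})$, Lemmas 1 and 2 give

$$\mathrm{OPT}\le cR+\frac\Gamma c\le\Big(c+2+\frac{L(\tau/c)}c\Big)R.$$

For $c=L^{1/3}$, Eq. (6) bounds the factor by $2+\frac52L^{1/3}$.

**Integral designs.** Take $G_k=cf(J_{k-1})$, so that $G_k\preceq cJ_k$. By (F1), $G_{k+1}\succeq f(cJ_k)\succeq f(G_k)$. Monotonicity of $U$ and optimality in Prob. (3) give

$$U(G_k+B_k^*)\le U(G_k+cB_k^*)\le U(G_k+cB_k)=U(cJ_k).$$

Lemmas 1 and 2 now give

$$\mathrm{OPT}\le cR+\Gamma\le\big(3c+L(\tau/c)\big)R.$$

For $c=L^{1/2}$, Eq. (6) bounds the factor by $5L^{1/2}$. □

**Large budgets.** Suppose that $n_k\ge2p_k$. Simulate the fractional policy, and replace each weight $\nu_i$ by $\lceil\nu_i/2\rceil$. This uses at most $n_k/2+p_k\le n_k$ samples. By induction and (F1), the resulting precision matrices dominate $J_k/2$. At least half of the reward is therefore kept, and the ratio is at most $4+5L^{1/3}$.

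**Orthogonal candidates.** Suppose that all designs are diagonal. Let $\bar U(J)=\sum_{t\ge0}\ell(f^t(J))$, where $f^t$ is the $t$-th iterate, so that $\bar U=\ell+\bar U\circ f$. On diagonal matrices, $\bar U$ is a sum of increasing concave scalar functions, so it has the diminishing increments of (F3). The proof of Lemma 1 then holds for diagonal $G_k$, with $\bar U$ in place of both $U$ and $\tau\ell$. Use $\bar U$ and $c=1$ in Prob. (3). The argument for integral designs, which applies to either class, gives

$$\mathrm{OPT}\le R+\sum_k\big[\bar U(J_k)-\bar U(f(J_k))\big]=2R.$$

## E Proof of Theorem 3

Following Yao [15], we construct a random instance. We bound $\mathrm{OPT}$ from below on every realization, and the expected online reward from above.

**The instance.** Fix integers $M\ge1$ and $1\le m\le\tau$. The standard basis consists of $4nm$ *keys* and $nM$ *targets*. There are $M$ rounds of three stages each. A key is *available* in a round if it was not drawn in any of the previous $m$ rounds. Round $r$ proceeds as follows:

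1. At stages $3r-2$ and $3r-1$, the candidates are $\sqrt\tau\,e$ for all available keys $e$.
2. Next, $2n$ distinct available keys are drawn uniformly at random, forming $n$ ordered pairs. Each pair $(e,e')$ is assigned a new target $g$.
3. At stage $3r$, the candidates are the $n$ vectors $\sqrt\tau\,(e+e')+g$.

At least $2nm$ keys are available in every round. The instance does not depend on the learner's actions.

**The clairvoyant reward.** For each pair drawn for stage $t=3r$, sample $\sqrt\tau\,e$ at stage $t-2$, then $\sqrt\tau\,e'$ at stage $t-1$, and then the combined candidate at stage $t$. This design is integral and feasible. If the three labels are $y,y',y''$, then

$$y''-\rho^2y-\rho y'=g^\top\beta_t+\zeta,\qquad\operatorname{Var}\zeta=(2+\rho^2)+(1+\rho^2+\rho^4)\le6.$$

The two brackets come from drift and from label noise, respectively. The variables $\zeta$ are independent across targets, and independent of all target coordinates. By data processing, $\ell(J_k^*)$ is at least the sum, over targets with $t\le k$, of

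$$-\log\big(1-\rho^{2(k-t)}/7\big)\ge\rho^{2(k-t)}/7.$$

Summing over $k$ gives

$$\mathrm{OPT}\ge nM\tau/7.\tag{7}$$

**Splitting the online reward.** Fix a realization of the instance and of the learner's designs. Let $Q_k$ be the key block of $I+J_k$, and let $Z_k$ be its Schur complement. Then

$$\ell(J_k)=\log\det Q_k+\log\det Z_k\le\log\det Q_k+\sum_g(g^\top Z_kg-1).\tag{8}$$

By (F1), $\operatorname{tr}Q_k\le4nm\tau+2n\tau$. The AM–GM inequality gives

$$\log\det Q_k\le4nm\log(3\tau/2)\le8nm\log(1+\tau).$$

After stage $3M$, these terms sum to at most $4nm\tau^2$, again by (F1). Hence

$$\sum_k\log\det Q_k\le24nMm\tau/L+4nm\tau^2.\tag{9}$$

**Bounding one target.** Let $g$ be offered at stage $t$. For a key $e$, let $N_e(h)$ be the total weight placed on $\sqrt\tau\,e$ at stages $s$ with $t-h<s<t$.

**Lemma 3.** *For either key $e$ assigned to $g$, and every integer $1\le h\le m$,*

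$$\sum_k(g^\top Z_kg-1)\le\tau\big(3/h+N_e(h)\big).$$

*Proof.* The terms with $k<t$ vanish, so let $k\ge t$. Extend the stationary model backwards to time $-m$. Marginalizing a Gaussian density minimizes its quadratic form. Thus $g^\top Z_kg$ is the minimum of

$$\|v_{-m}\|^2+\tau\sum_{s=-m+1}^k\|v_s-\rho v_{s-1}\|^2+\sum_{s=1}^kv_s^\top B_sv_s\tag{10}$$

over all paths $(v_s)$ such that $v_k-g$ lies in the span of the keys. We evaluate it on the path

$$v_s=\rho^{k-s}g-\rho^{k-t}\tau^{-1/2}\chi_s\,e,\qquad\chi_s=\max\{0,\,1-|s-t|/h\}.$$

The $g$ component contributes exactly $1$ to the first two terms of Eq. (10). The $e$ component contributes at most $\rho^{2(k-t)}$ times

$$\sum_{s\in\mathbb Z}(\chi_s-\rho\chi_{s-1})^2=\rho\sum_s(\chi_s-\chi_{s-1})^2+(1-\rho)^2\sum_s\chi_s^2\le\frac2h+\frac h{\tau^2}\le\frac3h.$$

Here we used $1-\rho\le1/\tau$ and $h\le\tau$.

It remains to bound the last term of Eq. (10). The vector $v_t$ is orthogonal to every candidate of stage $t$, and $g$ appears at no other stage. For $t<s<t+h$, the key $e$ is unavailable. For $t-h<s<t$, it can appear only in the candidate $\sqrt\tau\,e$, since it was not drawn in the previous $m$ rounds. The last term is thus at most $\rho^{2(k-t)}N_e(h)$. Summing over $k\ge t$ proves the lemma. □

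**Averaging over the draw.** Condition on everything before the draw for stage $t$, including the labels and the learner's random choices. All values $N_e(h)$ are then fixed, and they sum over keys to at most $n(h-1)$. The pair $(e,e')$ is uniform among ordered pairs of distinct available keys.

For fractional designs, this gives $\mathbb E[N_e(h)]\le h/(2m)$. Take $h=\lceil\sqrt m\rceil$. By Lemma 3, the expected contribution of the target is at most $4\tau/\sqrt m$.

For integral designs, let $H$ be the largest $h\le m$ such that $N_e(h)=0$ or $N_{e'}(h)=0$. It is well defined, because $N_e(1)=0$. For $h<m$, the event $H\le h$ requires both keys to have been sampled in the preceding $h$ stages. At most $nh$ keys have this property, so $\Pr(H\le h)\le(h/(2m))^2$. Summation by parts gives

$$\mathbb E\Big[\frac1H\Big]=\frac1m+\sum_{h=1}^{m-1}\frac{\Pr(H\le h)}{h(h+1)}\le\frac5{4m}.$$

By Lemma 3 with $h=H$, the expected contribution of the target is at most $4\tau/m$.

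**Choosing $m$.** Let $\gamma=1/2$ for fractional designs and $\gamma=1$ for integral ones. Combining these bounds with Eqs. (8) and (9) yields

$$\mathbb E[R]\le nM\tau\Big(\frac{24m}L+\frac4{m^\gamma}\Big)+4nm\tau^2.$$

Take $m=\lfloor L^{2/3}\rfloor$ in the first case and $m=\lfloor L^{1/2}\rfloor$ in the second. Both satisfy $m\le\tau$, since $L\le\tau$ when $\tau\ge2$, and $m=1$ otherwise. The bracket is at most $32L^{-1/3}$ and $32L^{-1/2}$, respectively.

Some realization of the instance has expected reward no larger than this average. Comparing with Eq. (7) and letting $M\to\infty$ proves the theorem, as $7\cdot32=224$. □

## F Proof of Theorem 4

### F.1 Upper Bound

Put $c=\sqrt\tau$ and $V=W^{1/2}$, and define $f_V$ by replacing $W$ with $V$ in $f_W$. Since $I/\tau\preceq W\preceq I$,

$$W\preceq V\preceq cW,\qquad I/c\preceq V\preceq I.$$

For every $J\succeq0$ and every matrix $K$, completing the square gives the variational formula for parallel sums (cf. [16]):

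$$J(I+VJ)^{-1}\preceq K^\top JK+(I-K)^\top V^{-1}(I-K).\tag{11}$$

Equality holds at $K=(I+VJ)^{-1}$. The same statement holds with $W$ in place of $V$. In particular, $f_V(J)\preceq f_W(J)$, and so $f_V(J_k)\preceq J_{k+1}$.

**The residual.** Let $B_k^*$ be optimal, with precision matrices $J_k^*$. Define

$$K_k=(I+VJ_k)^{-1},\qquad D_1=B_1^*,\qquad D_{k+1}=AK_k^\top D_kK_kA^\top+B_{k+1}^*.$$

We claim that $J_k^*\preceq cJ_k+D_k$. This is clear for $k=1$. For the induction step, Eq. (11) for $W$ and the bound $W^{-1}\preceq cV^{-1}$ give

$$\begin{aligned}f_W(J_k^*)&\preceq A\big[K_k^\top(cJ_k+D_k)K_k+c(I-K_k)^\top V^{-1}(I-K_k)\big]A^\top\\&=cf_V(J_k)+D_{k+1}-B_{k+1}^*,\end{aligned}$$

which proves the claim. Concavity of $\ell$ and the bound $V^{-1}+J_k\preceq c(I+cJ_k)$ then yield

$$\ell(J_k^*)\le\ell(cJ_k)+\operatorname{tr}[(I+cJ_k)^{-1}D_k]\le c\,\ell(J_k)+c\operatorname{tr}[(V^{-1}+J_k)^{-1}D_k].\tag{12}$$

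**Two Gaussian identities.** Let $z'\sim\mathcal N(0,S)$ and $z=A^\top z'+\eta$, where $\eta\sim\mathcal N(0,V)$ is independent of $z'$. By the Lyapunov equation, $z\sim\mathcal N(0,S)$. Let $y$ equal $J_k^{1/2}z$ plus independent standard Gaussian noise. Then:

- Given $y$, the vector $z$ has covariance $P_k:=(S^{-1}+J_k)^{-1}$.
- Given $y$, the vector $z'$ has covariance $(S^{-1}+f_V(J_k))^{-1}\succeq P_{k+1}$.
- Given $(y,z')$, the vector $z$ has covariance $(V^{-1}+J_k)^{-1}$, and its mean is $K_kA^\top z'$ plus a function of $y$.

The law of total covariance and the chain rule for mutual information give, respectively,

$$P_k\succeq(V^{-1}+J_k)^{-1}+K_kA^\top P_{k+1}AK_k^\top,\tag{13}$$

$$\log\det(I+SJ_k)=\log\det(I+Sf_V(J_k))+\log\det(I+VJ_k).\tag{14}$$

**Telescoping.** Let $E_k=\operatorname{tr}[P_k(D_k-B_k^*)]\ge0$, so that $E_1=0$. Taking the trace of Eq. (13) against $D_k$ gives

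$$\operatorname{tr}[(V^{-1}+J_k)^{-1}D_k]\le E_k-E_{k+1}+\operatorname{tr}(P_kB_k^*).$$

First-order optimality in Prob. (4), concavity, and $f_V\preceq f_W$ give

$$\operatorname{tr}(P_kB_k^*)\le\operatorname{tr}(P_kB_k)\le\log\det(I+SJ_k)-\log\det(I+Sf_V(J_{k-1})).$$

We sum over $k$, shift the index, and apply Eq. (14). Since $V\preceq I$, we obtain

$$\sum_k\operatorname{tr}[(V^{-1}+J_k)^{-1}D_k]\le\sum_k\log\det(I+VJ_k)\le R.$$

By Eq. (12), $\mathrm{OPT}\le2cR$. □

### F.2 Lower Bound

Let $m=\lfloor\sqrt\tau\rfloor$ and $\rho=\sqrt{1-1/\tau}$. On an orthonormal basis $e_1,\dots,e_m,e_1',\dots,e_m',g$, define

$$Ae_i=\rho e_i',\qquad Ae_i'=0,\qquad Ag=\rho g,\qquad\Sigma_w=I-AA^\top.$$

Then $\|A\|=\rho$, as required. The instance has two stages, each with budget one. Stage 1 offers $\sqrt m\,e_1,\dots,\sqrt m\,e_m$. Stage 2 offers only $\sqrt m\,e_i'+g$, for a uniformly random index $i$.

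A clairvoyant learner samples $\sqrt m\,e_i$ and then the second candidate. Its statistic $y_2-\rho y_1$ equals $g^\top\beta_2$ plus independent noise of variance $m/\tau+1+\rho^2\le3$. As in Eq. (7), this gives $\mathrm{OPT}\ge\tau/4$.

Now let an online learner use weights $\nu_1,\dots,\nu_m$ at stage 1. By monotonicity, we may assume that it spends its whole budget at stage 2. The first two stages earn at most

$$\operatorname{tr}J_1+\operatorname{tr}J_2\le3m+1.$$

For $k\ge3$, the labels carry information only about the coordinate $g$ of $\beta_k$. Given the first-stage labels, the noise masking $g^\top\beta_2$ in $y_2$ has variance at least $m/(1+m\nu_i)$. Therefore

$$\ell(J_k)\le\rho^{2(k-2)}\,\frac{1+m\nu_i}m.$$

Since $\mathbb E[\nu_i]\le1/m$, we obtain $\mathbb E[R]\le3m+1+2\tau/m\le8\sqrt\tau$. For some index $i$, the ratio is thus at least $\sqrt\tau/32$. □

## G Limitations

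Our results are worst-case statements, and we report no experiments. Only the myopic ratio is determined with its leading constant. The other bounds match up to constants that we have not optimized. The lower bounds use dimensions and feature norms that grow with $\tau$, so better ratios may hold when these are bounded. Finally, we assume a linear model with known dynamics and a stationary start, and our guarantees concern information gained relative to collecting no data. They do not directly bound ratios of prediction errors.
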